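\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ux}{\underline{x}}
\newcommand{\dm}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Global Exponential Regulation with Convergent Estimation of Time-Varying Parameters for Strict-Feedback Systems under Unknown Control Gains: A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive controllers that regulate a parameter-varying strict-feedback system exponentially produce estimates that need not approach the parameters. This paper shows that regulation and asymptotically exact estimation can be achieved together, and determines how smooth the parameters must be. A smooth feedback with a vanishing probing signal of growing frequency drives the state and the input to zero at any assigned exponential rate. It allows bounded measurable parameters with no known bound, and a control coefficient of unknown constant sign that is bounded away from zero. Suppose in addition that the regressor matrix is analytic with linearly independent columns, that the parameters of the $n$th-order plant have a finite H\"older norm of order greater than $n$, and that the control coefficient has a finite H\"older norm of some positive order. Then an explicit estimator, fed with noise-free state measurements, makes all parameter errors decay faster than every exponential. It needs neither persistent excitation nor a model of the variation. If the parameters have $n+1$ bounded derivatives and the control coefficient has one, a finite-dimensional Kalman--Bucy filter does the same. The order $n$ is sharp: for each $n$ there are plants on which no deterministic scheme that regulates the state with bounded input can estimate all parameters having $n$ bounded derivatives.
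\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{daptive} backstepping \cite{KKK} regulates strict-feedback systems without first identifying their parameters. Regulation in fact works against identification: the regressors vanish with the state, persistent excitation (PE) fails, and the estimates generally settle at wrong values \cite{Krstic96}.

Much progress has been made on regulation. Exponential rates without PE are obtained in \cite{SZK} by a time-varying scaling. Fast time-varying parameters are treated in \cite{CA} by the congelation of variables method, and unknown control directions in \cite{Nussbaum,Chen19} by Nussbaum functions. Ye, Wu, Zhao and Song \cite{Ye} combine these tools. For parameters in a set of known radius and a time-varying control coefficient of unknown sign, their main theorem gives $\|x(t)\|\le Ne^{-\lambda t}$, bounded signals, and estimates that tend to constants. The known radius is removed in \cite{YeSong} when the direction is known. Prescribed-rate and prescribed-time convergence under unknown directions appear in \cite{LiLiu} and \cite{Hua}, and uniform and robust estimates in \cite{KAK23,KAK26}. None of these results makes the estimation error of a time-varying parameter vanish. Exponential convergence of the estimates to their desired values is left as future work in \cite{Ye}.

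On the side of estimation, constant parameters can be recovered from excitation on a finite interval \cite{AG,KK18} or from a diminishing probing signal \cite{ChenGuo}. Both rely on old data remaining valid, which fails when the parameters move. For time-varying parameters, the results we know give convergence to a residual set \cite{Gaudio}, or exact convergence when the regressor matrix is injective \cite{Rios} or when the variation obeys a model such as $\ddot\theta=0$ \cite{Yuan}. In a regulated strict-feedback system, however, the regressor matrix tends to zero and may have many more columns than rows.

Here we solve the joint problem for the system class of \cite{Ye}. Several ingredients are borrowed. The regulator is a funnel controller \cite{IRS,BR}, with the error recursion of \cite{BIR}, applied to states scaled as in \cite{SZK,Ye}; we claim no novelty for this technique. Signal injection \cite{Combes} shows that a fast oscillation of the input turns a directional derivative of a measured function into a new measurement. Chirps of vanishing amplitude are used in extremum seeking to follow a moving optimum \cite{Yilmaz}. The new step is to iterate such measurements over a hierarchy of chirps. This recovers state derivatives of \emph{every} order of the unknown drift, while the smoothness required in time stays \emph{fixed}. The paper makes three contributions.
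\begin{itemize}
\item The exponential regulation of \cite{Ye} is retained, without a known radius, and the estimates now follow the true time-varying parameters and control coefficient with superexponentially small error (Theorems \ref{th:reg} and \ref{th:est}). Estimation requires a rank condition on the regressors and H\"older smoothness, of order greater than $n$ for the parameters and of any positive order for the control coefficient. Jumps affect the estimates only on exponentially short intervals.
\item With $n+1$ bounded derivatives of the parameters and one of the control coefficient, the estimator can be taken to be an ordinary differential equation (Theorem \ref{th:kb}).
\item The conditions are sharp (Theorem \ref{th:neg} and Corollary \ref{cor}). For analytic regressors the rank condition is necessary. For an explicit class of plants, estimation is impossible with only $n$ bounded derivatives, and a scheme that covers every order greater than $n$ cannot keep its input uniformly H\"older continuous.
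\end{itemize}

Section \ref{sec:pre} formulates the problem and proves two lemmas. Section \ref{sec:idea} explains the mechanism on a scalar plant. Section \ref{sec:main} contains the designs, the theorems and their proofs. Section \ref{sec:ex} treats two benchmark models, and Section \ref{sec:con} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\ux_i=[x_1,\dots,x_i]^\top$, $\col(\cdot)$ stacks its arguments, $\mathrm i$ is the imaginary unit, and $\mathbb N$ includes $0$. Multi-index notation is standard, and $e_m$ is the $m$th unit multi-index. For $\gamma=l+\epsilon$ with $l\in\mathbb N$ and $\epsilon\in(0,1]$, and an interval $I$, let
\[
\|f\|_{\gamma,I}=\sum_{i=0}^{l}\sup_I\|f^{(i)}\|+\sup_{t\ne\tau\in I}\frac{\|f^{(l)}(t)-f^{(l)}(\tau)\|}{|t-\tau|^\epsilon}.
\]
We omit $I$ when $I=[0,\infty)$ and write $f\in\Hc^\gamma$ if $\|f\|_\gamma<\infty$. These classes shrink as $\gamma$ grows. For an integer $m$, $f\in\Hc^m$ means that $f$ has essentially bounded derivatives of orders $0,\dots,m$.

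\section{Preliminaries}\label{sec:pre}

\subsection{System Description \& Assumptions}
The plant is that of \cite{CA,Ye}:
\begin{equation}\label{sys}
\begin{cases}
\dot x_i=x_{i+1}+\phi_i^\top(\ux_i)\theta(t), & i=1,\dots,n-1,\\
\dot x_n=b(t)u+\phi_n^\top(x)\theta(t).
\end{cases}
\end{equation}
The state $x\in\R^n$ is measured without noise, $u\in\R$ is the input, and $\theta(t)\in\R^q$ and $b(t)\in\R$ are unknown. The $\phi_i$ are $\mathcal C^\infty$ and vanish at the origin. Solutions are understood in the sense of Carath\'eodory. Let $\Phi(x)\in\R^{n\times q}$ have rows $\phi_i^\top$, let $Ax=[x_2,\dots,x_n,0]^\top$ and $B=[0,\dots,0,1]^\top$. The available signal $v(t)=x(t)-\int_0^tAx\,d\tau$ satisfies
\begin{equation}\label{data}
\dot v=\Phi(x)\theta+Bbu .
\end{equation}

\begin{assumption}\label{a1}
$\theta$ is measurable and bounded. No bound is known.
\end{assumption}

\begin{assumption}\label{a2}
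$b$ is measurable and locally bounded, and $\sigma b(t)\ge\underline b$ for all $t$, with unknown $\sigma\in\{-1,1\}$ and $\underline b>0$.
\end{assumption}

These assumptions follow from those of either theorem of \cite{Ye}, and they suffice for regulation. Estimation needs two more conditions. Put $\xi_m=x_{n+1-m}$, the state that lies $m$ integrations away from the input. For $\alpha\in\mathbb N^r$ let $\partial^\alpha=\partial_{\xi_1}^{\alpha_1}\cdots\partial_{\xi_r}^{\alpha_r}$, and let $\xi=(\xi_1,\dots,\xi_r)$.

\begin{assumption}\label{a3}
$\Phi$ is known, and for some integers $1\le r\le n$ and $d\ge1$ the matrix
\[
S(x)=\col\big(\partial^\alpha\Phi(x):\ \alpha\in\mathbb N^r,\ |\alpha|\le d\big)
\]
has rank $q$ at $x=0$.
\end{assumption}

\begin{remark}\label{rem:an}
Assumption \ref{a3} concerns the model and involves no trajectory. For real analytic $\Phi$ it holds with $r=n$ and some $d$ exactly when the columns of $\Phi$ are linearly independent functions over $\R$. Indeed, the kernels of $S(0)$ decrease with $d$, and their intersection is $\{a\in\R^q:\Phi(x)a\equiv0\}$. A smaller $r$, when available, lowers the smoothness required below.
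\end{remark}

\begin{definition}\label{def:reg}
Let $I_t=[t-e^{-t},t]$, $\epsilon\in(0,1]$ and $M>0$. A time $t\ge1$ is \emph{$(\epsilon,M)$-regular} if
$\|\theta\|_{r+\epsilon,I_t}+\|b\|_{\epsilon,I_t}\le M$.
\end{definition}

Neither $\epsilon$ nor $M$ is used in the design.

\subsubsection*{Control Objective}
A \emph{scheme} is a deterministic rule that generates $u$, $\hat\theta$ and $\hat b$ from time and the past of $x$. Given $\lambda>0$, we seek a scheme under which, from every initial state, each closed-loop solution is global and satisfies, for some $N$,
\begin{equation}\label{obj}
\|x\|+|u|+\|\hat\theta-\theta\|+|\hat b-b|\le Ne^{-\lambda t},\quad t\ge0 .
\end{equation}
Under \eqref{obj}, $\Phi(x)$ and $u$ are square integrable, so they cannot be persistently exciting.

\subsection{Probing Signal \& Corresponding Lemmas}
Let $D=d(r+1)^{r-1}$. For $k=0,\dots,D$ define time scales and phases
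\begin{equation}\label{scales}
h_k(t)=\exp\big(-(1+t)^{D+2-k}\big),\quad \varphi_k(t)=\int_0^t\frac{d\tau}{h_k(\tau)} .
\end{equation}
The probing signal is the sum of chirps
\begin{equation}\label{W}
W(t)=\sum_{k=0}^{D}\sin\varphi_k(t).
\end{equation}
The $h_k$ are decreasing and $h_0\le\dots\le h_D=e^{-(1+t)^2}$. For all fixed $a,c>0$, as $t\to\infty$,
\begin{gather}
\sup_{\tau\in I_t}h_k(\tau)/h_k(t)\to1,\label{F1}\\
e^{ct}h_D^{a}\to0,\qquad e^{ct}h_{k-1}^{a}h_k^{-c}\to0\quad(k\ge1).\label{F2}
\end{gather}

Fix a complex-valued $\psi\in\mathcal C^\infty$ with compact support in $(-1,0)$ such that
\begin{equation}\label{psi}
\int\psi\,d\eta=\int\psi e^{-\mathrm i\eta}d\eta=0,\qquad\int\psi e^{\mathrm i\eta}d\eta=1 .
\end{equation}
It exists because $1,e^{\mathrm i\eta},e^{-\mathrm i\eta}$ are linearly independent on $(-1,0)$. For a continuous signal $f$, extended by $f(0)$ to negative times, define
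\begin{equation}\label{demod}
\dm{f}_{k,m}(t)=\frac{1}{(-h)^m}\int_{-1}^0\psi^{(m)}(\eta)f(t+h\eta)\,d\eta,
\end{equation}
where $h=h_k(t)$. If $f$ is $\mathcal C^m$ on $I=[t-h,t]$, integration by parts gives $\dm{f}_{k,m}(t)=\dm{f^{(m)}}_{k,0}(t)$. Since $\psi$ has zero mean,
\begin{multline}\label{freeze}
\big\|\dm{pf+g}_{k,0}(t)-p(t)\dm{f}_{k,0}(t)\big\|\\
\le C\big(\|p\|_{\epsilon,I}\sup\nolimits_I|f|+\|g\|_{\epsilon,I}\big)h^\epsilon,
\end{multline}
with $C=\int|\psi|$.

\begin{lemma}\label{lem:W}
For each $k$, $|\dm{W}_{k,0}(t)|\to1/2$ as $t\to\infty$.
\end{lemma}
\textit{Proof:} Let $h=h_k(t)$, so that $[t-h,t]\subset I_t$. By \eqref{F1}, $\varphi_k(t+h\eta)=\varphi_k(t)+\eta+o(1)$ uniformly on $[-1,0]$. By \eqref{psi}, the $k$th chirp therefore contributes $e^{\mathrm i\varphi_k(t)}/(2\mathrm i)+o(1)$.

For $l>k$, the phase $\varphi_l$ changes on $[t-h,t]$ by at most $h/h_l(t)\to0$. As $\psi$ has zero mean, this chirp contributes $o(1)$.

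For $l<k$, write $\sin\varphi_l=-h_l\frac{d}{d\tau}\cos\varphi_l$. By the second mean value theorem, its integral over any subinterval of $[t-h,t]$ has modulus at most $2h_l(t-h)$. One integration by parts bounds its contribution by $2h_l(t-h)h^{-1}\int|\psi'|$, which tends to zero by \eqref{F1} and \eqref{F2}. $\hfill\blacksquare$

The next lemma locates the input in a time derivative.

\begin{lemma}\label{lem:chain}
Let $x$ solve \eqref{sys} on an interval $I$ of length at most one. Suppose that $bu$ is continuous on $I$ and that $\|x\|$, $|bu|$ and $\|\theta\|_{r+\epsilon,I}$ are at most $M_0$. Let $1\le m\le r$ and $j=n+1-m$. Let $G(\ux_j,c)$ be a smooth matrix function, where $c$ is a constant vector with $\|c\|\le M_0$. If $\|\theta^*\|_{r+\epsilon,I}<\infty$, then $y=G(\ux_j,c)\theta^*$ is $\mathcal C^m$ on $I$ and
\begin{equation}\label{chain}
y^{(m)}=p\,bu+g,\qquad p=\frac{\partial G}{\partial x_j}(\ux_j,c)\,\theta^*,
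\end{equation}
where $\|p\|_{\epsilon,I}+\|g\|_{\epsilon,I}\le C\|\theta^*\|_{r+\epsilon,I}$ and $C$ depends only on $G$, $\Phi$ and $M_0$.
\end{lemma}
\textit{Proof:} Put $x_{n+1}=bu$. We claim that for $l=1,\dots,m$,
\begin{equation}\label{chain2}
\frac{d^lG}{dt^l}=\frac{\partial G}{\partial x_j}x_{j+l}+G_l\big(\ux_{j+l-1},c,\theta,\dots,\theta^{(l-1)}\big)
\end{equation}
with smooth $G_l$. For $l=1$ this follows from \eqref{sys}. If $l<m$, then $j+l\le n$ and \eqref{chain2} can be differentiated. By the triangular structure, $x_{j+l+1}$ arises only from $\dot x_{j+l}$. All other terms are smooth functions of $\ux_{j+l},c,\theta,\dots,\theta^{(l)}$. This proves the claim.

On $I$, the signals $x,\theta,\dots,\theta^{(r-1)}$ are bounded and Lipschitz, with constants depending only on $\Phi$ and $M_0$. Hence $d^lG/dt^l$ for $0\le l<m$, as well as $\partial G/\partial x_j$ and $G_m$, are bounded and Lipschitz in time. Leibniz's rule gives \eqref{chain} with
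\[
g=G_m\theta^*+\sum_{l=0}^{m-1}\binom ml\frac{d^lG}{dt^l}\,\theta^{*(m-l)},
\]
and the bound follows because $m\le r$. $\hfill\blacksquare$

\section{The Basic Design Ideas}\label{sec:idea}
This section is informal, and the proofs do not rely on it.

\subsection{Why a regular input cannot reveal the parameters}
Take the scalar plant
\begin{equation}\label{ex1}
\dot x=u+\theta_1(t)x+\theta_2(t)x^2 .
\end{equation}
Along any trajectory, the false pair $(\theta_1(t)-x(t),\,\theta_2(t)+1)$ explains the data as well as the true one. If all signals are bounded, then $x$ is Lipschitz, so the false pair is Lipschitz whenever the true one is. The two can be told apart if the parameters are smoother than Lipschitz and the controller prevents $x$ from being uniformly as smooth. This calls for an input of high frequency, but its amplitude may be very small.

\subsection{Differentiating the unknown drift with chirps}
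The drift $J_0=\theta_1x+\theta_2x^2=\dot x-u$ can be computed accurately from the data. Its derivatives with respect to the state are $J_1=\theta_1+2\theta_2x$ and $J_2=2\theta_2$, and
\[
\dot J_0=J_1u+g_0,\qquad \dot J_1=J_2u+g_1 ,
\]
where $g_0,g_1$ are H\"older continuous when $\dot\theta$ is. Correlating the first identity with a fast chirp in $u$ suppresses $g_0$ and yields $J_1$. The same operation on the second identity yields $J_2$, but it multiplies the error in $J_1$ by the frequency used. The second chirp must therefore be much slower than the first. Each step differentiates a signal only once in time, so repeating the step requires no further smoothness of $\theta$.

\subsection{Higher-order systems}
A chirp of frequency $\omega$ reaches $\xi_m$ attenuated by $\omega^{-m}$. Its effect through $\xi_m$ is thus hidden by its larger effects through $\xi_1,\dots,\xi_{m-1}$. We first estimate derivatives with respect to these coordinates, and use them in a Taylor formula to freeze the coordinates computationally. The resulting signal depends on the input only through $m$ integrations, and Lemma \ref{lem:chain} applies.

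\section{Main Results}\label{sec:main}
At time zero the controller stores a number $\rho>0$ with $\rho\ge3^n\|x(0)\|$. Define the scaling
\begin{equation}\label{scaling}
\mu(t)=e^{\lambda t}/\rho,\qquad s=\mu x,
\end{equation}
the error variables and gains
\begin{equation}\label{z}
z_1=s_1,\qquad \kappa_i=\frac1{1-z_i^2},\qquad z_{i+1}=s_{i+1}+\kappa_iz_i,
\end{equation}
where the last formula is used for $i<n$, and the control law
\begin{equation}\label{u}
\bar u=\kappa_nz_n\cos\kappa_n,\qquad u=\frac{\bar u+W(t)}{\mu(t)} .
\end{equation}
The feedback is smooth on the open set $\Omega$ of those $s$ for which $|z_i|<1$ for all $i$. The estimates are not fed back, so regulation does not depend on their quality. If only regulation is wanted, $D$ is arbitrary.

\subsection{Exponential regulation with unknown control direction}

\begin{theorem}\label{th:reg}
Under Assumptions \ref{a1} and \ref{a2}, for every $x(0)$ the closed loop \eqref{sys}, \eqref{scaling}--\eqref{u} has a unique maximal solution. It is defined on $[0,\infty)$ and satisfies
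\begin{equation}\label{regbound}
\|x(t)\|+|u(t)|\le K\rho e^{-\lambda t},\qquad \kappa_i(t)\le K,
\end{equation}
and $|\dot{\bar u}|\le K(1+|b|)$ almost everywhere. The constant $K$ depends only on the plant, $\lambda$, $D$ and an upper bound for $\rho$. If the regressors are globally Lipschitz, it does not depend on $\rho$.
\end{theorem}
\textit{Proof:} The map $s\mapsto z$ is a diffeomorphism of $\Omega$ onto $(-1,1)^n$, with inverse $s_1=z_1$, $s_{i+1}=z_{i+1}-\kappa_iz_i$. From $|s_i(0)|\le3^{-n}$, induction gives $|z_i(0)|\le3^{i-1-n}\le1/3$. Hence there is a unique maximal solution with $s(t)\in\Omega$ on some $[0,T)$. With $s_{n+1}=b(\bar u+W)$, it obeys
\[
\dot s_i=s_{i+1}+f_i,\qquad f_i=\lambda s_i+\mu\phi_i^\top(\underline s_i/\mu)\theta .
\]
Since $1/\mu\le\rho$ and $\phi_i(0)=0$, a bound on $\underline s_i$ gives a bound on $f_i$. This is the only place where $\rho$ enters, and it does not enter if $\phi_i$ is globally Lipschitz. Moreover,
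\[
\dot z_i=s_{i+1}+\Delta_i,\qquad \Delta_i=f_i+\tfrac{d}{dt}(\kappa_{i-1}z_{i-1}),
\]
where the last term is absent for $i=1$.

Suppose that $\kappa_l$ and $\dot z_l$ are bounded on $[0,T)$ for all $l<i$. Then $\underline s_i$ is bounded, so $|\Delta_i|\le c_i$ for some constant $c_i$.

If $i<n$, then $\dot z_i=-\kappa_iz_i+z_{i+1}+\Delta_i$ with $|z_{i+1}|<1$. Choose $a_i\in(1/2,1)$ with $a_i/(1-a_i^2)\ge1+c_i$. Then $|z_i|$ cannot increase while it exceeds $a_i$. Thus $|z_i|\le a_i$, and $\kappa_i$ and $\dot z_i$ are bounded.

If $i=n$, choose $k^*\ge4/3$ with
\[
\sigma\cos k^*=-1,\qquad\underline b\,(k^*/4-D-1)\ge c_n .
\]
Whenever $\kappa_n\in[k^*,k^*+1]$, we have $|z_n|\ge1/2$ and $\sigma\cos\kappa_n\le-1/2$. At almost all such times,
\[
\sgn(z_n)\dot z_n\le|b|\,(-k^*/4+D+1)+c_n\le0 .
\]
Since $\kappa_n(0)\le9/8$, it follows that $\kappa_n\le k^*$ on $[0,T)$.

Therefore $s$ stays in a compact subset of $\Omega$, and $T=\infty$. Boundedness of $s$, $\bar u$ and $W$ gives \eqref{regbound}. Finally, $\bar u$ is a smooth function of $z_n$, and $|\dot z_n|$ is at most a constant multiple of $1+|b|$. $\hfill\blacksquare$

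\begin{remark}
For $x(0)\ne0$, the choice $\rho=3^n\|x(0)\|$ makes the bound in \eqref{regbound} proportional to $\|x(0)\|$ on every ball of initial states. The use of $x(0)$ can also be avoided by the usual device of funnel control: take any $\rho>0$, put $s=(\mu(t)-\mu(0))x$, and keep \eqref{z} and \eqref{u}. Then $z(0)=0$ and the solution exists on some $[0,t_0]$. From $t_0$ on, $\dot\mu/(\mu-\mu(0))$ is bounded and $1-\mu(0)/\mu$ is bounded away from zero. The same proof applies there, with $K$ depending on the solution.
\end{remark}

\subsection{Estimation of the time-varying parameters}
The estimator reconstructs the signals $J_\alpha=\partial^\alpha\Phi(x)\theta$ in increasing order of the weight
\[
[\alpha]=\sum_{m=1}^r\alpha_m(r+1)^{m-1},\qquad\alpha\in\mathbb N^r .
\]
Note that $|\alpha|\le d$ implies $[\alpha]\le D$. For a complex vector $a$ and a complex number $c$, let
\[
Q_t(a,c)=\frac{\operatorname{Re}(a\bar c)}{\max\{|c|^2,h_D(t)^2\}},
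\]
which equals $\operatorname{Re}(a/c)$ when $|c|\ge h_D(t)$. The first stage is
\begin{align}
\hat b(t)&=Q_t\big(\dm{v_n}_{0,1}(t),\,\dm{u}_{0,0}(t)\big),\label{bhat}\\
\hat J_0(t)&=\frac1{h_0}\Big(v(t)-v(t-h_0)-B\hat b(t)\int_{t-h_0}^tu\,d\tau\Big),\label{J0}
\end{align}
with $h_0=h_0(t)$. If $1\le k=[\alpha]\le D$, let $m$ be the least index with $\alpha_m>0$, let
\[
\mathcal B_m=\{\beta\in\mathbb N^r:\ |\beta|\le m,\ \beta_l=0\text{ for }l\ge m\},
\]
and define
\begin{align}
Y_{\alpha,t}(\tau)&=\sum_{\beta\in\mathcal B_m}\hat J_{\alpha-e_m+\beta}(\tau)\frac{(\xi(t)-\xi(\tau))^\beta}{\beta!},\label{Y}\\
\hat J_\alpha(t)&=Q_t\big(\dm{Y_{\alpha,t}}_{k,m}(t),\,\dm{\xi_m}_{k,m}(t)\big).\label{Ja}
\end{align}
Here $\mathcal B_1=\{0\}$, and for $m\ge2$ every $\beta\in\mathcal B_m$ has $[\beta]\le m(r+1)^{m-2}<[e_m]$. So \eqref{Y} involves only weights less than $k$, and the recursion is well defined. Finally, with $S=S(x(t))$,
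\begin{equation}\label{that}
\hat\theta(t)=\big(S^\top S+h_D(t)\mathrm{Id}\big)^{-1}S^\top\col\big(\hat J_\alpha(t):|\alpha|\le d\big).
\end{equation}
All these signals are causal and continuous. Only \eqref{that} evaluates the regressors.

\begin{theorem}\label{th:est}
Let Assumptions \ref{a1}--\ref{a3} hold, and apply the control law \eqref{scaling}--\eqref{u} with the estimator \eqref{bhat}--\eqref{that}. For every solution, every $\epsilon\in(0,1]$ and every $M>0$ there is $N$ such that
\begin{equation}\label{estbound}
\|\hat\theta(t)-\theta(t)\|+|\hat b(t)-b(t)|\le Ne^{-\epsilon t^2/2}
\end{equation}
at every $(\epsilon,M)$-regular time $t$. In particular, if $\theta\in\Hc^{r+\epsilon}$ and $b\in\Hc^\epsilon$ for some $\epsilon\in(0,1]$, then \eqref{estbound} holds for all $t\ge0$, the estimates are bounded, and the objective \eqref{obj} is achieved.
\end{theorem}

We prove a stronger statement, which is used again in the next subsection. With $x$ and $u$ fixed, the estimator is linear in $v$. Let $\mathcal E_t[v^*]$ denote the pair $(\hat\theta(t),\hat b(t))$ obtained when $v$ is replaced in \eqref{bhat} and \eqref{J0} by a continuous signal $v^*$.

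\begin{lemma}\label{lem:key}
In the setting of Theorem \ref{th:est}, fix a solution, $\epsilon$ and $M$. There are $C$ and $T_0$ such that the following hold at every $(\epsilon,M)$-regular time $t\ge T_0$, for every continuous $v^*$.

(a) If $\dot v^*=\Phi(x)\theta^*+Bb^*u$ on $I_t$, where $M^*=\|\theta^*\|_{r+\epsilon,I_t}+\|b^*\|_{\epsilon,I_t}$ is finite, then
\[
\big\|\mathcal E_t[v^*]-(\theta^*(t),b^*(t))\big\|\le CM^*\mu(t)h_D(t)^\epsilon .
\]

(b) $\|\mathcal E_t[v^*]\|\le h_0(t)^{-2}\sup_{I_t}\|v^*\|$.
\end{lemma}
\textit{Proof:} Constants, including those in $O(\cdot)$, do not depend on $t$, $v^*$, $\theta^*$ or $b^*$. We write $\mu$ and $h_k$ for the values at $t$, and enlarge $T_0$ finitely many times. In particular $\mu\ge1$, and $h_k\le h_k(\tau)\le2h_k$ on $I_t$ by \eqref{F1}. Introduce the nested intervals
\[
I^k=\Big[t-\frac{D-k}{D+1}e^{-t},\,t\Big],\qquad k=-1,0,\dots,D,
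\]
so that $I^{-1}=I_t$ and $I^D=\{t\}$. Since $2h_D\le e^{-t}/(D+1)$ for large $t$, the window $[\tau-h_k(\tau),\tau]$ lies in $I^{k-1}$ whenever $\tau\in I^k$. By Theorem \ref{th:reg} and the regularity of $t$, the signals $x$ and $\bar u$ are bounded and Lipschitz on $I_t$, and $bu$ is bounded and continuous there, with bounds independent of $t$. Thus Lemma \ref{lem:chain} applies on $I_t$ with a fixed $M_0$.

\emph{Step 1: the denominators.} Let $\tau\in I^k$. For $\tau'$ in its window, \eqref{u} gives
\[
\mu(\tau)u(\tau')=\bar u(\tau)+W(\tau')+O(h_k).
\]
Hence $\mu(\tau)\dm{u}_{k,0}(\tau)=\dm{W}_{k,0}(\tau)+O(h_k)$. By Lemma \ref{lem:W},
\[
|\dm{u}_{k,0}(\tau)|\ge1/(3\mu).
\]
Apply Lemma \ref{lem:chain} with $G=\xi_m$ and the constant $1$ in place of $\theta^*$, and then \eqref{freeze}. For $1\le m\le r$ this gives
\begin{equation}\label{den}
\begin{aligned}
\dm{\xi_m}_{k,m}(\tau)&=\dm{bu}_{k,0}(\tau)+O(h_k^\epsilon)\\
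&=b(\tau)\dm{u}_{k,0}(\tau)+O(h_k^\epsilon).
\end{aligned}
\end{equation}
By \eqref{F2}, its modulus is at least $\underline b/(4\mu)$. So every denominator $c$ used on $I^k$ at stage $k$ has modulus greater than $h_D(\tau)$, and for every real vector $p$,
\begin{equation}\label{quot}
\|Q_\tau(a,c)-p\|\le C\mu\|a-pc\| .
\end{equation}

\emph{Step 2: the first stage.} In Steps 2--4, hats denote the estimates computed from the signal $v^*$ of (a). Put $J_\alpha^*=\partial^\alpha\Phi(x)\theta^*$ and
\[
E_k=\max_{[\alpha]\le k}\ \sup_{I^k}\|\hat J_\alpha-J^*_\alpha\| .
\]
Let $\tau\in I^0$. Since $\dot v_n^*=b^*u+\phi_n^\top\theta^*$, \eqref{freeze} gives
\[
\dm{v_n^*}_{0,1}(\tau)=b^*(\tau)\dm{u}_{0,0}(\tau)+O(M^*h_0^\epsilon).
\]
By \eqref{quot},
\begin{equation}\label{berr}
|\hat b(\tau)-b^*(\tau)|\le CM^*\mu h_0^\epsilon .
\end{equation}
The difference $\hat J_0(\tau)-J_0^*(\tau)$ is the average, over $\tau'\in[\tau-h_0(\tau),\tau]$, of
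\[
J_0^*(\tau')-J_0^*(\tau)+B\big(b^*(\tau')-\hat b(\tau)\big)u(\tau').
\]
Therefore $E_0\le CM^*\mu h_0^\epsilon$.

\emph{Step 3: the recursion.} Let $[\alpha]=k\ge1$, let $m$ be as in \eqref{Y}, put $j=n+1-m$, and fix $\tau\in I^k$. Freeze the last $m-1$ coordinates at $c=(x_{j+1}(\tau),\dots,x_n(\tau))$ and set
\[
y(\tau')=(\partial^{\alpha-e_m}\Phi)\big(\ux_j(\tau'),c\big)\,\theta^*(\tau').
\]
Expand $\partial^{\alpha-e_m}\Phi$ to order $m$ about $x(\tau')$ in the variables $\xi_1,\dots,\xi_{m-1}$. On the window of $\tau$ their increments are $O(h_k)$, so
\begin{multline*}
y(\tau')=\sum_{\beta\in\mathcal B_m}J^*_{\alpha-e_m+\beta}(\tau')\frac{(\xi(\tau)-\xi(\tau'))^\beta}{\beta!}\\
+O(M^*h_k^{m+1}).
\end{multline*}
This window lies in $I^{k-1}$. Comparing with \eqref{Y} and using \eqref{demod},
\begin{equation}\label{e1}
\|\dm{Y_{\alpha,\tau}-y}_{k,m}(\tau)\|\le C\big(h_k^{-m}E_{k-1}+M^*h_k\big).
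\end{equation}
Lemma \ref{lem:chain} gives $y^{(m)}=p\,bu+g$. Because $(\ux_j(\tau),c)=x(\tau)$, we have $p(\tau)=J^*_\alpha(\tau)$. By \eqref{freeze} and the first line of \eqref{den},
\begin{equation}\label{e2}
\dm{y}_{k,m}(\tau)=J^*_\alpha(\tau)\dm{\xi_m}_{k,m}(\tau)+O(M^*h_k^\epsilon).
\end{equation}
Combine \eqref{quot}, \eqref{e1} and \eqref{e2}. Errors of weight less than $k$ are at most $E_{k-1}$, so
\[
E_k\le C\mu\big(M^*h_k^\epsilon+h_k^{-r}E_{k-1}\big).
\]
By \eqref{F2}, $\mu h_{k-1}^\epsilon h_k^{-r}=O(h_k^\epsilon)$. Induction over the finitely many stages now yields
\begin{equation}\label{Ek}
E_k\le CM^*\mu h_k^\epsilon,\qquad k=0,\dots,D .
\end{equation}

\emph{Step 4: solving for the parameters.} At time $t$ we have $\col(J^*_\alpha:|\alpha|\le d)=S\theta^*$. Hence
\[
\hat\theta-\theta^*=(S^\top S+h_D\mathrm{Id})^{-1}\big(S^\top\col(\hat J_\alpha-J_\alpha^*)-h_D\theta^*\big).
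\]
Since $x(t)\to0$ and $S(0)$ has rank $q$, the inverse is bounded for $t\ge T_0$. Together with \eqref{berr} and \eqref{Ek}, this proves (a).

\emph{Step 5: the norm of the estimator.} Let $v^*$ be any continuous signal and $V=\sup_{I_t}\|v^*\|$. By \eqref{quot} with $p=0$, $|\hat b|$ and $\|\hat J_0\|$ are at most $C\mu h_0^{-1}V$ on $I^0$. Stage $k$ multiplies the bound by at most $C\mu h_k^{-r}$, and \eqref{that} multiplies it by a constant. Thus
\[
\|\mathcal E_t[v^*]\|\le C\mu^{D+1}h_1^{-rD}h_0^{-1}V .
\]
By \eqref{F2}, this is at most $h_0^{-2}V$ for large $t$, which proves (b). $\hfill\blacksquare$

\textit{Proof of Theorem \ref{th:est}:} By \eqref{data}, Lemma \ref{lem:key}(a) applies with $(v^*,\theta^*,b^*)=(v,\theta,b)$ and $M^*\le M$. Since $\mu h_D^\epsilon=\rho^{-1}e^{\lambda t-\epsilon(1+t)^2}$, we obtain \eqref{estbound} at regular times $t\ge T_0$. On $[0,T_0]$ the estimates are continuous, and $\theta$ and $b$ are bounded, so it suffices to enlarge $N$. If $\theta\in\Hc^{r+\epsilon}$ and $b\in\Hc^\epsilon$, all times $t\ge1$ are regular with one $M$, and \eqref{obj} follows from \eqref{regbound} and \eqref{estbound}. $\hfill\blacksquare$

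\begin{remark}\label{rem:jump}
Suppose that the parameters jump at times $t_i$, with a bounded number of jumps per unit time, and that the norms in Definition \ref{def:reg} are uniformly bounded between jumps. Then \eqref{estbound} holds outside the intervals $[t_i,t_i+e^{-t_i}]$. The exceptional times beyond $T$ have measure $O(e^{-T})$. We claim no bound on the estimates at these times, but \eqref{regbound} holds throughout.
\end{remark}

\begin{remark}
The scales \eqref{scales} make one design serve all $\epsilon$. If $\epsilon$ is known, one may take $h_k=e^{-\nu_kt}$ with $\epsilon\nu_D=2\lambda+2$ and $\epsilon\nu_{k-1}=(r+1)\nu_k+\lambda$. Lemma \ref{lem:W} and Steps 1--4 use only monotonicity, \eqref{F1}, the relations $h_{k-1}=o(h_k)$ and $\mu h_{k-1}^\epsilon=O(h_k^{r+\epsilon})$, and the limits $e^th_D\to0$ and $\mu h_D^\epsilon\to0$. All of these hold for this choice, which gives estimation errors $O(e^{-\lambda t})$ at regular times.
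\end{remark}

\subsection{A finite-dimensional estimator}
The estimator above stores a short segment of the past. For slightly smoother parameters it can be replaced by a differential equation. Put $\zeta=\col(v,b,\theta,\dot\theta,\dots,\theta^{(r)})$ and $w=\col(\dot b,\theta^{(r+1)})$. By \eqref{data},
\begin{equation}\label{model}
\dot\zeta=F(t)\zeta+Lw,\qquad v=H\zeta .
\end{equation}
Here $L$ and $H$ are constant selection matrices. The known continuous matrix $F(t)$ consists of the blocks $Bu(t)$ and $\Phi(x(t))$ and the integrator chain for $\theta$. With the weight $R(t)=\exp((1+t)^{D+3})$, consider the Kalman--Bucy filter
\begin{equation}\label{kb}
\begin{aligned}
\dot{\hat\zeta}&=F\hat\zeta+RPH^\top(v-H\hat\zeta),\\
\dot P&=FP+PF^\top+LL^\top-RPH^\top HP,
\end{aligned}
\end{equation}
with $\hat\zeta(0)=0$ and $P(0)=\mathrm{Id}$. As for every filter Riccati equation with continuous coefficients and $P(0)\succ0$, $P$ exists and is positive definite on $[0,\infty)$. In this subsection, $\hat\theta$ and $\hat b$ are the corresponding components of $\hat\zeta$.

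\begin{theorem}\label{th:kb}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\theta\in\Hc^{r+1}$ and $b\in\Hc^1$. Under the control law \eqref{scaling}--\eqref{u} and the filter \eqref{kb}, every solution satisfies, for some $N$ and all $t\ge0$,
\[
\|\hat\theta(t)-\theta(t)\|+|\hat b(t)-b(t)|\le Ne^{-t^2/4}.
\]
In particular, the objective \eqref{obj} is achieved.
\end{theorem}
\textit{Proof:} We use the deterministic least-squares property of the filter \cite{Willems}. Fix $t\ge1$. For any solution $(\zeta^*,w^*)$ of the differential equation in \eqref{model} on $[0,t]$, define the cost
\[
\mathcal J=\|\zeta^*(0)\|^2+\int_0^t\big(\|w^*\|^2+R\|v-H\zeta^*\|^2\big)d\tau .
\]
With $\tilde\zeta=\zeta^*-\hat\zeta$, differentiating $\tilde\zeta^\top P^{-1}\tilde\zeta$ and completing squares gives
\begin{multline*}
\mathcal J=(\tilde\zeta^\top P^{-1}\tilde\zeta)(t)+\int_0^t\|w^*-L^\top P^{-1}\tilde\zeta\|^2d\tau\\
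+\int_0^tR\|v-H\hat\zeta\|^2d\tau .
\end{multline*}
The cost is therefore minimized by the solution with $\zeta^*(t)=\hat\zeta(t)$ and $w^*=L^\top P^{-1}\tilde\zeta$, found by solving a linear equation backward in time. Let $v^*,b^*,\theta^*$ be components of this minimizer.

The true trajectory has $v=H\zeta$ and bounded $w$, so its cost is at most $Ct$. The minimizer's cost is no larger. Let $\Pi$ denote polynomials in $t$ with fixed coefficients. The Cauchy--Schwarz inequality and repeated integration give
\[
\|\theta^*\|_{r+1/2,[0,t]}+\|b^*\|_{1/2,[0,t]}\le\Pi(t).
\]
The residual $\delta=v-v^*$ satisfies
\[
\dot\delta=\Phi(x)(\theta-\theta^*)+B(b-b^*)u,
\]
so $\|\dot\delta\|\le\Pi(t)$ on $[0,t]$. The cost bound also gives $\int_{t-1}^t\|\delta\|^2\le Cte^{-t^{D+3}}$. Hence
\[
\sup_{[t-1,t]}\|\delta\|^2\le\int_{t-1}^t\big(\|\delta\|^2+2\|\delta\|\|\dot\delta\|\big)\le\Pi(t)e^{-t^{D+3}/2}.
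\]
All times $t\ge1$ are $(1/2,M)$-regular with one $M$. Apply both parts of Lemma \ref{lem:key} to the signal $\delta$. Since $(\theta^*,b^*)(t)=(\hat\theta,\hat b)(t)$, for $t\ge T_0$ the estimation error is at most
\[
\Pi(t)\big(\mu h_D^{1/2}+h_0^{-2}e^{-t^{D+3}/4}\big)=O(e^{-t^2/4}).
\]
On $[0,T_0]$ it is bounded by continuity. $\hfill\blacksquare$

\subsection{Sharpness of the conditions}
The next result applies to every scheme, whatever its dimension or structure.

\begin{theorem}\label{th:neg}
Let $1\le j\le n$ and $m=n+1-j$. Suppose that a smooth map $a:\R^j\to\R^q$ satisfies
\begin{equation}\label{syz}
\Phi(x)a(\ux_j)\equiv0,\qquad a(0)\ne0 .
\end{equation}
Let $b\equiv1$. Consider a scheme that, for $\theta\equiv0$, produces a solution with $x\to0$, $u$ bounded and $\hat\theta\to0$. Then for every $\delta>0$ there is a parameter with $\|\theta\|_m\le\delta$ for which the closed loop has a solution along which $\hat\theta-\theta$ tends to a nonzero limit. If the input of the first solution lies in $\Hc^\gamma$ for some $\gamma>0$, one can even require $\|\theta\|_{m+\gamma}\le\delta$.
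\end{theorem}
\textit{Proof:} For $\theta\equiv0$ the plant is a chain of integrators, so $x_i^{(n+1-i)}=u$. As $x$ and $u$ are bounded, $\ux_j\in\Hc^m$. If $u\in\Hc^\gamma$, then $\ux_j\in\Hc^{m+\gamma}$. Using this solution, define the function of time $\theta(t)=c\,a(\ux_j(t))$ with $c>0$. It lies in the same class as $\ux_j$, and its norm is at most $\delta$ for small $c$.

By \eqref{syz}, $\Phi(x(t))\theta(t)\equiv0$. So the same $x$ and $u$ solve \eqref{sys} with this parameter. The scheme sees the same data and generates the same $u$ and $\hat\theta$. Therefore $\hat\theta-\theta\to-c\,a(0)\ne0$. $\hfill\blacksquare$

Since $\delta$ is arbitrary, the obstruction persists when a positive radius of the parameter set is known, as in \cite{Ye}. It also persists when $b$ and positive bounds on the first $m$ derivatives are known.

\begin{corollary}\label{cor}
Let $\Phi$ be real analytic. Call $\gamma>0$ \emph{feasible} if one scheme achieves \eqref{obj} for all $\theta,b\in\Hc^\gamma$ satisfying Assumption \ref{a2}.

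(i) A number $\gamma>n$ is feasible if and only if the columns of $\Phi$ are linearly independent functions.

(ii) Suppose that the columns are linearly independent functions of one coordinate $x_j$, and that $\rank\Phi(x_j)<q$ at every point (automatic if $q>n$). Then $\gamma$ is feasible if and only if $\gamma>n+1-j$.
\end{corollary}
\textit{Proof:} (i) Sufficiency follows from Remark \ref{rem:an} and Theorem \ref{th:est}. If $\Phi(x)a\equiv0$ for a constant $a\ne0$, then $\theta\equiv0$ and $\theta\equiv a$ give the same closed loop, so \eqref{obj} fails for one of them.

(ii) Put $r=n+1-j$. The argument of Remark \ref{rem:an} shows that Assumption \ref{a3} holds with this $r$. By Theorem \ref{th:est}, every $\gamma>r$ is feasible.

For the converse, let $k$ be the largest rank of $\Phi$, so that $1\le k<q$. Choose a $k\times(k+1)$ submatrix having a $k\times k$ minor that is not identically zero. Its signed maximal minors, padded with zeros, form an analytic vector $a(x_j)\not\equiv0$. Each entry of $\Phi a$ is a determinant of order $k+1$ formed from rows of $\Phi$, and hence vanishes. Dividing $a$ by the largest power of $x_j$ that divides all its entries gives \eqref{syz}. By Theorem \ref{th:neg} and the inclusion $\Hc^r\subset\Hc^\gamma$, no $\gamma\le r$ is feasible. $\hfill\blacksquare$

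\begin{remark}
For every $n$, the plant with $\phi_1=[x_1,x_1^2]^\top$ and $\phi_i=0$ for $i>1$ has threshold exactly $n$. So the order in Theorem \ref{th:est} cannot be lowered over the class \eqref{sys}, and the number of derivatives of $\theta$ in Theorem \ref{th:kb} is the least possible. By the last assertion of Theorem \ref{th:neg}, a scheme that covers all $\gamma>n$ on this plant must produce an input that lies in no $\Hc^\epsilon$. The unbounded frequency of \eqref{W} is unavoidable in this sense. Particular regressors outside Corollary \ref{cor}(ii) may have a lower threshold, which we do not determine.
\end{remark}

\section{Examples}\label{sec:ex}
The statements in this section follow from the theorems. No numerical simulation is reported.

The wing-rock model used in \cite{Ye} is
\[
\dot x_1=x_2,\qquad\dot x_2=b(t)u+\theta_1(t)x_1+\theta_2(t)x_2,
\]
with $\theta_i(t)=\theta_i^0(1+0.02\sgn\sin3t)$ for constants $\theta_i^0$, and $b(t)=-2+0.2\sgn(\sin3t)\cos t$. Assumption \ref{a3} holds with $r=2$ and $d=1$, so $D=3$ and $W$ has four chirps. The second components of $J_{(0,1)}$ and $J_{(1,0)}$ are $\theta_1$ and $\theta_2$. The regressors are linear. For $x(0)\ne0$ and $\rho=9\|x(0)\|$, Theorem \ref{th:reg} therefore gives
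\[
\|x(t)\|+|u(t)|\le9K\|x(0)\|e^{-\lambda t}
\]
with $K$ independent of $x(0)$. By Remark \ref{rem:jump}, the errors in $\theta_1$, $\theta_2$ and $b$ are $O(e^{-t^2/2})$ outside the intervals $[l\pi/3,\,l\pi/3+e^{-l\pi/3}]$, $l\in\mathbb N$. Estimates that tend to constants, as those of \cite{Ye} do, cannot follow these parameters.

The simplified Moore--Greitzer surge model considered in \cite{KAK23}, taken here with time-varying parameters, is
\[
\dot x_1=x_2+\theta_1(t)x_1^2+\theta_2(t)x_1^3,\qquad\dot x_2=u .
\]
Its regressors vanish to second order, so the parameters are absent from the linearization. Assumption \ref{a3} nevertheless holds with $r=2$ and $d=3$, and \eqref{syz} holds with $a=[-x_1,1]^\top$. Regulation with convergent estimation is thus possible for all $\theta\in\Hc^\gamma$ exactly when $\gamma>2$. With three bounded derivatives, the filter \eqref{kb} suffices.

\section{Conclusion}\label{sec:con}
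Exponential regulation of a strict-feedback system with unknown control direction is compatible with asymptotically exact estimation of its time-varying parameters. For analytic regressors with independent columns and a H\"older control coefficient, parameter smoothness of any order above $n$ is sufficient, and order $n$ is not sufficient in general. The results describe what is possible with exact measurements: the probing frequencies and the estimator weights grow without bound, and no robustness to measurement noise is claimed. Two questions remain. One is the best accuracy under a given noise level and actuator bandwidth. The other is the exact smoothness threshold for an arbitrary regressor in several variables.

\end{document}
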